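\documentclass{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\cc}{\mathsf c}
\newcommand{\tri}{\mathbf a}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Locality of doubly stochastic scaling]{Locality of doubly stochastic scaling in the sparse regime, down to zero bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the doubly stochastic scaling of a kernel matrix with zero diagonal, built on a Poisson sample from a manifold with boundary, when each point has a bounded number of neighbors on average. We include bandwidth zero, where the scaling becomes the Euclidean assignment problem without fixed points, or equivalently the linear relaxation of minimal matching. Our results are: (a) the scaling is local, with exponential decay of influence at every positive bandwidth and stretched exponential decay at bandwidth zero; (b) it has an infinite-volume limit in the interior and at the boundary, where the boundary direction estimator obeys an exact sum rule; and (c) its boundary, density and cost statistics are asymptotically Gaussian. In particular, the length of the minimal Euclidean semi-matching satisfies a central limit theorem with rate $n^{-1/2}$ in every dimension $d\ge2$.

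\smallskip
\noindent\textbf{Keywords.} Doubly stochastic kernel, manifold with boundary, correlation decay, Euclidean matching, central limit theorem.
\end{abstract}

\maketitle

\section{Introduction}

We ask whether the doubly stochastic scaling of a kernel matrix is a local operation. Given points $x_i$, one forms the kernel $K_{ij}=e^{-|x_i-x_j|^2/h^2}$ for $i\ne j$, sets $K_{ii}=0$, and finds factors $d_i>0$ such that $W_{ij}=d_iK_{ij}d_j$ has unit row sums. Kohli, He, Holtz, Cloninger and Mishne~\cite{KHHCM} detect the boundary of a data manifold through the boundary direction estimator (BDE)
\[
\nu_i=\sum_jW_{ij}(x_j-x_i),
\]
up to normalization and projection, and estimate the sampling density through $\sum_jW_{ij}^s$. Both uses presume that the $i$-th row of $W$ describes the data near $x_i$. Yet that row comes from a nonlinear system which couples every point of the sample.

The existing theory~\cite{MC,WR,LCK,LC,CL,KHHCM} compares $W$ with a continuum kernel. For $n$ points in dimension $d$, this requires the number of neighbors $nh^d$ to diverge. Recent scaling limits for random matrices~\cite{DLP} likewise concern dense matrices. In practice $h$ is often the distance to a nearest neighbor of fixed rank, as in the MNIST experiment of~\cite{KHHCM}. Then $nh^d$ stays bounded, the factors $d_i$ remain random, and there is no continuum equation to compare with.

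The zero diagonal, which makes $W$ insensitive to heteroskedastic noise~\cite{LCK}, also makes this regime difficult. As $h\to0$, the matrix $W$ converges to a symmetrized solution of
\begin{equation}\label{eq:assign}
A_n=\min_{\sigma:\ \sigma(i)\ne i}\ \sum_i|x_i-x_{\sigma(i)}|^p
\end{equation}
with $p=2$, where $\sigma$ ranges over permutations. For $p=1$ this is the assignment bound for the traveling salesman problem, and twice the length of the minimal \emph{semi-matching}. Steele~\cite{Steele} proved its law of large numbers in 1992; see also~\cite{Yukich,LMPS}. Central limit theorems are known for the minimal spanning tree~\cite{KL} and for other functionals on which distant points have little effect~\cite{PY,LPS}. To our knowledge, neither this property nor a central limit theorem has been established for~\eqref{eq:assign} when $d\ge2$. Locality is not automatic: two independent planar Poisson processes admit no stationary, locally optimal quadratic matching~\cite{HMO}. The closest results we know concern matchings with independent weights. They include correlation decay on locally tree-like graphs~\cite{GNS,Wastlund,Cao}, and the uniqueness and central limit theorems of Krishnan and Ray~\cite{KR} for monomer--dimer ground states on $\mathbb Z^d$. We prove three results.

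First, Theorem~\ref{thm:local} shows that the scaling is local for every value of $nh^d\in[0,\infty)$. Discarding all points farther than $rn^{-1/d}$ from $x_i$ changes the $i$-th row of $W$ by at most
\[
C\exp(-c\,r^{\gamma})
\]
in expectation, uniformly in $n$ and up to the boundary. Here $\gamma=1$ if $h>0$, and $\gamma>0$ if $h=0$.

Second, $W$ has a limit on the Poisson process in a space or half-space (Theorem~\ref{thm:limit}). In the half-space, the mean BDE integrated over the depth equals an explicit positive bulk quantity (Theorem~\ref{thm:boundary}). Thus the boundary signal of~\cite{KHHCM} survives at every bandwidth, including zero.

Finally, sums of Lipschitz functions of the BDE, the density statistic and the local cost are asymptotically Gaussian (Theorem~\ref{thm:clt}). This gives a central limit theorem for~\eqref{eq:assign} for every $p\ge1$ (Corollary~\ref{cor:assign}).

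Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:main} states the locality theorem and explains its mechanism, Section~\ref{sec:stat} treats the statistics, and Section~\ref{sec:conc} concludes. All proofs are in Appendix~\ref{sec:proofs}.

\section{Setup and Preliminaries}\label{sec:setup}

Fix $p\ge1$ and use the kernel $e^{-|x-y|^p/h^p}$, which is Gaussian for $p=2$. We assume the following.
\begin{enumerate}
\item[(A1)] $\M\subset\R^m$ has dimension $d\ge2$. It is a compact connected $C^2$ submanifold with $C^2$ boundary, possibly empty, or a convex body in $\R^d$.
\item[(A2)] The probability density $q$ is continuous and positive on $\M$.
\item[(A3)] The sample consists of a Poisson$(n)$ number of independent points with density $q$, where $n\ge1$, and $nh^d=\tau\in[0,\infty)$ is fixed.
\end{enumerate}
Put $L=n^{1/d}$ and $X=L\M$. The dilated sample is a Poisson process $\eta$ on $X$ with intensity $\lambda(dx)=q(x/L)\,d\!\vol(x)$. We write $\dist$ and $B(x,r)$ for the intrinsic distance and closed balls of $X$, and $\|\cdot\|_k$ for the $L^k(\PP)$ norm. Points serve as matrix indices, and $\xi\pm y$ denotes insertion or deletion of a point. Constants $c,C>0$ may depend on $\M,q,p,\tau$ and the exponent $s$ below, but never on $n$.

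Let $T=\tau^{p/d}$ and $\cc_{ij}=|i-j|^p$. For a finite set $\xi\subset X$, let $H(\xi)$ be the minimum of
\begin{equation}\label{eq:primal}
\frac12\sum_{i\ne j}W_{ij}\,(\cc_{ij}+T\log W_{ij})
\end{equation}
over symmetric doubly stochastic matrices with zero diagonal. For $T>0$ the minimizer $W(\xi)$ is the scaled kernel~\cite{LCK}:
\[
W_{ij}=e^{(f_i+f_j-\cc_{ij})/T},\qquad f_i=T\log d_i,\qquad H=\sum_if_i.
\]
For $T=0$, let $W(\xi)$ be the limit of these matrices as $T\downarrow0$, which minimizes~\eqref{eq:primal}. In that case $f$ denotes any maximizer of the dual problem
\begin{equation}\label{eq:dual}
H=\max\Big\{\sum_if_i:\ f_i+f_j\le\cc_{ij}\ \text{ for } i\ne j\Big\}.
\end{equation}
Every minimizer is supported on the \emph{tight} pairs, where $f_i+f_j=\cc_{ij}$. By Birkhoff's theorem, $2H$ is then the minimum cost of a permutation without fixed points.

Fix $s>1$. To each $x\in\xi$ we attach the vector $V_x(\xi)=(\nu_x,Q_x,e_x)$, where
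\[
\nu_x=\sum_jW_{xj}(j-x),\qquad Q_x=\sum_jW_{xj}^s,\qquad
e_x=\begin{cases}f_x,&T>0,\\ \frac12\sum_jW_{xj}\cc_{xj},&T=0.\end{cases}
\]
These are the BDE, the density statistic and the local cost, and $H=\sum_xe_x$. Cover the unit sphere of $\R^m$ by $N$ sets of diameter at most $1/2$, and put $N_0=4N$. By convention $W$, $H$ and $V$ vanish if $\xi$ has at most $N_0$ points. For the full sample this event has exponentially small probability.

\begin{remark}
Adding $b_i+b_j$ to $\cc_{ij}$ leaves $W$ unchanged. Hence, for $p=2$, the same $W$ is obtained under noise vectors of arbitrary lengths that are orthogonal to each other and to the span of $\M$. This is the idealized form of the high-dimensional noise in~\cite{LCK,KHHCM}.
\end{remark}

We repeatedly use the Mecke formula
\[
\E\sum_{v_1,\dots,v_k\in\eta\ \text{distinct}}F(v,\eta)=\int\E F(v,\eta+v_1+\dots+v_k)\,\lambda^k(dv).
\]
Write $D_yF=F(\eta+y)-F(\eta)$, and let $\mathcal D(F)$ be the $1$-Wasserstein distance between $(F-\E F)/\sqrt{\Var F}$ and a standard Gaussian. The next bound follows from the cited theorem by H\"older's inequality.

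\begin{lemma}[Theorem 1.1 in~\cite{LPS}]\label{lem:LPS}
Let $\lambda$ have total mass $n$, and let $0<\Var F<\infty$. Suppose that, for almost every $y$, we have $\|D_yF\|_4\le A$ and $\int\|D_yD_zF\|_4^{\,l}\,\lambda(dz)\le A^l$ for $l=1,2$. Then, with an absolute constant $C$,
\[
\mathcal D(F)\le C\Big(\frac{A^2\sqrt n}{\Var F}+\frac{A^3n}{(\Var F)^{3/2}}\Big).
\]
\end{lemma}

\section{Locality of the doubly stochastic scaling}\label{sec:main}

For two configurations containing $x$, define
\[
\delta_x(\xi,\xi')=\sum_j|W_{xj}(\xi)-W_{xj}(\xi')|+|V_x(\xi)-V_x(\xi')|,
\]
where missing entries count as zero. Our main result is the following.

\begin{theorem}\label{thm:local}
Assume (A1)--(A3). There is $\gamma>0$, with $\gamma=1$ if $\tau>0$, such that for each $k\ge1$ the following bounds hold with constants independent of $n$. Let $x\in X$, let $(y,z)\in X^2$ lie outside a null set, and let $\xi$ be $\eta+x$ or $\eta+x+z$.

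\noindent(I) The influence of one point satisfies
\[
\|\delta_x(\xi,\xi+y)\|_k\le C\exp\big(-c\dist(x,y)^\gamma\big).
\]
\noindent(II) The influence of all distant points satisfies
\[
\|\delta_x(\xi,\xi\cap B(x,r))\|_k\le C\exp(-c\,r^\gamma),\qquad r\ge1.
\]
If $\tau=0$, the same bounds hold for the probability that the row of $x$ changes at all.
\end{theorem}

In particular, each row of $W$ can be computed to accuracy $n^{-A}$, for any fixed $A$, from a polylogarithmic number of neighbors.

The mechanism is the presence of odd cycles. A perturbation of $f$ tends to change sign across each edge, and it cannot do so around a triangle. For $T>0$ this gives a strict maximum principle, and a percolation argument handles the sparse parts of the sample.

At $T=0$ there is no contraction. Inserting $y$ flips an alternating path, which carries the perturbation undamped until it meets an odd cycle. We show that the probability that this path \emph{crosses} a shell is at most a polynomial factor times the probability that it \emph{ends} near that shell. To do so, we move an auxiliary triangle of unlimited capacity through the sample. This changes the cost of inserting $y$ only while the path ends at the triangle, and each such moment corresponds to a true sample configuration in which the path ends there. Disagreement paths for matchings go back to van den Berg~\cite{vdB}, and are combined with local modifications in~\cite{KR}. Comparing two kinds of pivotal events by a local modification is the idea of Aizenman and Grimmett~\cite{AG}. The moving triangle makes such a comparison possible when the only randomness is in the positions.

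\begin{theorem}\label{thm:limit}
Let $T\ge0$, and let $\eta$ be a homogeneous Poisson process on $\R^d$ or on a half-space.

\noindent(I) Almost surely, for every $x\in\eta$, the row $W_{x\cdot}(\eta\cap B(x,r))$ converges in $\ell^1$ as $r\to\infty$, and $V_x$ converges as well. The limiting rows form a symmetric doubly stochastic matrix. The same holds after inserting a fixed point.

\noindent(II) Under (A1)--(A3), let $x_n\to x$ in $\M$, and suppose that the distance from $Lx_n$ to $\partial X$ tends to $t\in[0,\infty]$. If $t<\infty$, assume that $\partial\M$ is $C^2$. Then the vector $V$ of a point inserted at $Lx_n$ converges in law to that of a point at depth $t$ in the tangent half-space at $x$, with intensity $q(x)$. For $t=\infty$ the half-space is replaced by $T_x\M$.
\end{theorem}

\section{Boundary and density statistics in the sparse regime}\label{sec:stat}

\subsection{The boundary profile}
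Take a half-space with inward unit normal $\mathbf n$ and a fixed intensity. By symmetry, the limiting BDE at depth $t$ has mean $\beta(t)\mathbf n$. Let $e(t)$ be the mean local cost there. The symbol $\E^0$ refers to a point inserted at the origin of the full space, and $e_\infty=\E^0e_0$.

\begin{theorem}\label{thm:boundary}
Let $T\ge0$.

\noindent(I) We have $|\beta(t)|+|e(t)-e_\infty|\le C\exp(-ct^\gamma)$, and
\[
\int_0^\infty\beta(t)\,dt=\frac1{2d}\,\E^0\sum_jW_{0j}|j|^2>0 .
\]
\noindent(II) If $\M\subset\R^d$ has a $C^2$ boundary and $q$ is constant, then, with $e$ computed at intensity $q$,
\[
\E H(\eta)=n\,e_\infty+n^{1-1/d}\,q\,|\partial\M|\int_0^\infty(e(t)-e_\infty)\,dt+o(n^{1-1/d}).
\]
\end{theorem}

\subsection{Gaussian fluctuations}
Let $g:\M\times\R^{m+2}\to\R$ be continuous, and uniformly Lipschitz in its second argument. Define
\[
F_n=\sum_{x\in\eta}g(x/L,V_x(\eta)).
\]
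Examples are $H$, the number of points flagged by a soft threshold on $|\nu_x|$, and spatial averages of $Q_x$.

\begin{theorem}\label{thm:clt}
Assume (A1)--(A3).

\noindent(I) The sequences $\E F_n/n$ and $\Var F_n/n$ converge. If the second limit $\sigma^2$ is positive, then $\mathcal D(F_n)=O(n^{-1/2})$.

\noindent(II) For $F_n=H(\eta)$ we have $\sigma^2>0$.
\end{theorem}

When $\tau=0$, we have $A_n=2n^{-p/d}H(\eta)$ unless the sample has at most $N_0$ points. That event is negligible, and we obtain the following.

\begin{corollary}\label{cor:assign}
Let $d\ge2$ and $p\ge1$. Let $A_n$ be the cost~\eqref{eq:assign} for a Poisson process of intensity $n$ in $[0,1]^d$, set to zero if there are fewer than two points. Then $n^{2p/d-1}\Var A_n$ has a finite positive limit, and $\mathcal D(A_n)=O(n^{-1/2})$.
\end{corollary}

\section{Conclusion}\label{sec:conc}

Doubly stochastic scaling remains local when the number of neighbors is bounded, and even when it degenerates into a linear program. Its boundary and density statistics therefore have local limits and Gaussian fluctuations in a regime that continuum approximations do not reach.

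Our proofs treat each fixed $\tau\ge0$, and the constants are not uniform as $\tau\downarrow0$. We do not know whether $\gamma=1$ at $\tau=0$. The argument also does not apply to integer perfect matchings, where an alternating path has no odd cycle at which to stop.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Geometry and a priori bounds}

Throughout, $X$ is $L\M$, $\R^d$ or a half-space. In the last two cases $L=\infty$. The density of $\lambda$ lies between two positive constants. We use the following consequences of (A1).
\begin{enumerate}
\item[(G1)] We have $|x-y|\le\dist(x,y)\le C|x-y|$ and $\vol B(x,t)\le Ct^d$. Also $\vol B(x,t)\ge ct^d$ for $t\le\diam X$.
\item[(G2)] There is $r_0>0$ such that, within Euclidean distance $2r_0L$ of any $v\in X$, the set $X$ lies in the graph of a $C^2$ map over $T_vX$. This map vanishes to first order at $v$, has slope at most $1/10$, and has second derivatives at most $C/L$. Moreover, $X$ contains the graph over a circular cone with apex $v$, fixed aperture and length $r_0L$.
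\end{enumerate}
A pair of points is \emph{short} if their Euclidean distance is at most $r_0L$. A \emph{window} is a compact set $U\subset X$ with $\vol(U\cap B(v,t))\ge c_0t^d$ for all $v\in U$ and $t\le\diam U$. We fix $c_0$ so small that every intrinsic ball is a window, as is seen by moving from $v$ along a geodesic toward the center. In the flat spaces we also include all compact convex sets between $B(x,r)$ and $B(x,4r)$.

The main estimate is the following.

\begin{proposition}\label{prop:main}
Let $U$ be a window containing $B(x,2r)$. Let $y\in U\setminus B(x,2r)$, and let $z\in U$ satisfy $\dist(x,z)\notin[r,2r]$. Exclude a null set of $(y,z)$, which depends only on $X$ and $x$. Let $\xi$ be $(\eta\cap U)+x$ or $(\eta\cap U)+x+z$. Outside an event of probability $C\exp(-cr^\gamma)$, we have $\delta_x(\xi,\xi+y)\le Ce^{-cr}$ if $T>0$, and $\delta_x(\xi,\xi+y)=0$ if $T=0$.
\end{proposition}

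We first bound the potentials. Fix a large $\Lambda$ and then a small $\varepsilon>0$. A \emph{gauge} for $\xi\subset U$ is an $\varepsilon$-Lipschitz function $\rho:X\to[1,\infty)$ such that, for all $v\in U$,
\[
\#(\xi\cap B(v,\rho(v)))>N_0,\qquad \#(\xi\cap B(v,t))\le\Lambda t^d\quad\text{for }t\ge\rho(v).
\]
At $T=0$ we also need a problem with \emph{absorption}. Given prices $w_i\ge-C$, we allow diagonal entries and add $\sum_iW_{ii}w_i$ to~\eqref{eq:primal}. The dual~\eqref{eq:dual} then acquires the constraints $f_i\le w_i$.

\begin{lemma}\label{lem:apriori}
(a) At $T=0$ without absorption, any set $P\subset\xi$ of $N_0$ points with Euclidean diameter at most $b$ contains a point $a$ with $f_a\ge-(5b)^p$.

(b) Let $\rho$ be a gauge, and allow absorption if $T=0$. There are $C_0,C_1$, independent of small $\varepsilon$, such that
\begin{equation}\label{eq:apriori}
f_i\le C_0\rho(i)^p,\qquad f_j\le\tfrac14\cc_{vj}\quad\text{whenever } v\in X,\ |v-j|\ge C_1\rho(v).
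\end{equation}
If $|i-j|\ge C_1\rho(i)$, the pair is not tight when $T=0$, and $W_{ij}\le e^{-\cc_{ij}/2T}$ when $T>0$. For $T>0$, also $f_i\ge-C\rho(i)^p$, with $C$ independent of $\varepsilon$. In particular, $|V_i|\le C\rho(i)^p$.
\end{lemma}

\begin{proof}
In all cases $f_i+f_j\le\cc_{ij}$; for $T>0$ this says $W_{ij}\le1$. The cover of the sphere divides $\R^m$ into $N$ cones. Two vectors in the same cone satisfy
\begin{equation}\label{eq:cone}
|u-u'|\le|u|-|u'|/2\qquad\text{if }|u|\ge|u'|.
\end{equation}
Let $J$ be the set of $j$ with $f_j>\cc_{aj}+(5b)^p$ for some $a=a(j)\in P$, and put $u_j=j-a(j)$. Suppose that $u_j,u_{j'}$ lie in the same cone, with $j\neq j'$ and $|u_j|\ge|u_{j'}|$. If both have length at least $2b$, then $|j-j'|\le|u_j|$. If both have length at most $2b$, then $|j-j'|\le5b$. Either case contradicts $f_j+f_{j'}\le\cc_{jj'}$. Hence $\#J\le2N$, and some $a\in P$ sends at most half of its mass to $J$. At $T=0$, this point has a tight partner outside $J$, or else $f_a=w_a\ge-C$. This proves (a).

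For (b), take $P\subset B(i,\rho(i))\setminus\{i\}$ and $b=2\rho(i)$. We claim that $f_a\ge-C\rho(i)^p$. Only $T>0$ remains. Put $g_j=f_j-\cc_{aj}$. By~\eqref{eq:cone}, two points in the same cone at $a$, both at distance at least $t$, satisfy $g_j+g_{j'}\le-t^p$. So for $t\ge\rho(i)$, at most $Ct^d+N$ points have $g_j>-t^p/2$. Since $g_j\le(5b)^p$ outside $J$, summation over dyadic $t$ gives
\[
\tfrac12\le e^{f_a/T}\sum_{j\notin J,\ j\ne a}e^{g_j/T}\le e^{f_a/T+C\rho(i)^p}.
\]
This proves the claim, and $f_i\le\cc_{ia}-f_a$ is the first bound in~\eqref{eq:apriori}. The second follows from $\rho(j)\le\rho(v)+C\varepsilon|v-j|$. Together they give the bounds on long pairs, if $C_1^p\ge4C_0$. The lower bound follows by inserting~\eqref{eq:apriori} into $e^{-f_i/T}=\sum_{j\ne i}e^{(f_j-\cc_{ij})/T}$.
\end{proof}

We next construct a gauge for the sample. Take a maximal $1$-separated set $Z\subset U$. For $o\in Z$ and $k\in\{1,2,4,\dots\}$, call $(o,k)$ \emph{bad} if $B(o,k)$ contains more than $\Lambda'k^d$ points of $\eta\cap U$, or if $k\le\diam U$ and it contains fewer than $N_0+3$. For large $\Lambda'$ this has probability at most $Ce^{-ck^d}$. Define
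\begin{equation}\label{eq:gauge}
\rho(v)=\max\Big\{8,\ \sup_{(o,k)\text{ bad}}\big(8k-\varepsilon\dist(v,o)\big)\Big\},\qquad\text{so that}\quad\PP(\rho(v)>t)\le Ce^{-ct^d}.
\end{equation}
If $\dist(v,o)\le1$, no pair $(o,k)$ with $k\ge\rho(v)/4$ is bad. Hence $\rho$ is a gauge for every configuration with more than $N_0$ points that arises from $\eta\cap U$ by at most two deletions and three insertions. It follows that $V_x$ and $\delta_x$ have uniformly bounded moments of all orders.

In proving Proposition~\ref{prop:main} we may take $r$ large. We also discard the event, of probability at most $Ce^{-cr^d}$, that $\eta\cap U$ has fewer than $N_0+3$ points.

\subsection{Positive bandwidth}

Let $T>0$ and use the gauge~\eqref{eq:gauge}. For a constant $\rho_0$, let $R(v,v')$ be the infimum, over curves in $X$ from $v$ to $v'$, of the length spent in $\{\rho<\rho_0\}$.

\begin{lemma}\label{lem:fpp}
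If $\rho_0$ is large enough, then with probability at least $1-Ce^{-cr}$ we have $R(v,v')\ge cr$ for all $v\in B(x,r)$ and $v'\notin B(x,2r)$.
\end{lemma}

\begin{proof}
Take a maximal $\rho_0$-separated net in $X$, and join vertices at distance at most $3\rho_0$. The degrees are bounded independently of $\rho_0$. Call a vertex spoiled if its $2\rho_0$-neighborhood meets $\{\rho\ge\rho_0\}$. A curve crossing the annulus passes within $\rho_0$ of every vertex of some self-avoiding chain of $l=\lfloor r/6\rho_0\rfloor$ vertices. There are at most $Cr^dC^l$ such chains. If half of the vertices are unspoiled, the curve spends length at least $c\rho_0l$ in $\{\rho<\rho_0\}$.

Fix a chain. Each spoiled vertex lies in a ball $B(o,24k/\varepsilon)$ with $(o,k)$ bad and $k\ge\rho_0/8$. The triple of this ball contains at most $C(k/\varepsilon\rho_0)^d$ vertices. So if half of the chain is spoiled, Vitali's lemma gives disjoint balls of this type, each meeting the chain, with $\sum k^d\ge c(\varepsilon\rho_0)^dl$. Their bad events are independent, with probabilities at most $e^{-2c'k^d}$ when $\rho_0$ is large. Summing over all such families gives the bound
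\[
e^{-c(\varepsilon\rho_0)^dl}\prod_{(o,k)}\big(1+e^{-c'k^d}\big)\le e^{-c(\varepsilon\rho_0)^dl+l},
\]
where the product is over pairs with $k\ge\rho_0/8$ whose ball meets the chain. For large $\rho_0$ this beats the number of chains.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main} for $T>0$]
Let primes refer to $\xi+y$. For $i\in\xi$ put $u_i=(f'_i-f_i)/T$ and $\varphi_i=e^{-\kappa R(i,y)}$, with $\kappa>0$ small. We claim that
\begin{equation}\label{eq:decay}
A:=\max_{i\in\xi}|u_i|/\varphi_i\le C\rho(y)^p.
\end{equation}
Write $P^+=W$ and $P^-=W'$. The row sums, the identity $W'_{ij}=W_{ij}e^{u_i+u_j}$, and the inequality $e^t-1\ge t$ give, for each sign $\sigma$,
\begin{equation}\label{eq:rows}
\sum_{j\in\xi}P^\sigma_{ij}\,\sigma(u_i+u_j)\le W'_{iy}.
\end{equation}
By Lemma~\ref{lem:apriori}, all entries of $W$ and $W'$ between distinct points of $\xi\cap B(i,\rho(i))$ are at least $\theta_i=e^{-C_2\rho(i)^p}$, with $C_2$ independent of $\varepsilon$. Set
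\[
\omega_i=\sum_{j\in\xi}(W_{ij}+W'_{ij})\big(e^{\kappa R(i,j)}-1\big)+\kappa W'_{iy}e^{\kappa R(i,y)}.
\]
If $\varepsilon$ is small, then
\begin{equation}\label{eq:omega}
\omega_i\le C_3\,\kappa\,\theta_i^{\,2^{p+2}}\qquad\text{whenever }\dist(i,y)\ge\rho(i)/4\varepsilon,
\end{equation}
where $C_3$ depends on $\varepsilon$ and $\rho_0$ but not on small $\kappa$. Indeed, if $\rho(i)\le2\rho_0$, then $\theta_i$ is bounded below and the tail bound gives $\omega_i\le C\kappa$. Otherwise $R(i,\cdot)$ vanishes on $B(i,\rho(i)/2\varepsilon)$, and the tail bound gives $\omega_i\le C\kappa e^{-c(\rho(i)/\varepsilon)^p}$ with $c$ independent of $\varepsilon$.

We may assume $A\ge1/\kappa$. Put $\bar u=u/A$. If $\sigma\bar u_i\ge(1-t)\varphi_i$ with $t\ge0$, then~\eqref{eq:rows} yields
\begin{equation}\label{eq:max}
\sum_{j\in\xi}P^\sigma_{ij}(\varphi_j+\sigma\bar u_j)\le(\omega_i+t)\varphi_i,
\end{equation}
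and every term on the left is nonnegative.

Let $i$ attain $A$, and let $\sigma$ be the sign of $u_i$. If $\dist(i,y)\le\rho(i)/2\varepsilon$, then $\rho(i)\le2\rho(y)$ and $R(i,y)\le\rho_0/\varepsilon$, so~\eqref{eq:decay} follows from Lemma~\ref{lem:apriori}. Otherwise choose two further points $a,b\in\xi\cap B(i,\rho(i))$. Their $R$-distances from $i$ are at most $2\rho_0$, so $\varphi_a,\varphi_b$ are within a factor $2$ of $\varphi_i$. By~\eqref{eq:omega}, both $\omega_i$ and $\omega_a$ are at most $C_3\kappa\theta_i^4$. Applying~\eqref{eq:max} at $i$ with $t=0$ gives
\[
-\sigma\bar u_a\ge(1-t_1)\varphi_a,\qquad-\sigma\bar u_b\ge(1-t_1)\varphi_b\ge0,\qquad t_1=2C_3\kappa\theta_i^3.
\]
Now apply~\eqref{eq:max} at $a$ with the sign $-\sigma$, and keep only the term $j=b$. This gives $\theta_i/4\le3C_3\kappa\theta_i^3$, which is false for small $\kappa$. This proves~\eqref{eq:decay}.

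Outside an event of probability $Ce^{-cr}$, Lemma~\ref{lem:fpp} applies and $\rho(x),\rho(y)\le r/C$. Then $|u_j|\le Ce^{-cr}$ on $B(x,r)$. The entries of row $x$ outside this ball are exponentially small by Lemma~\ref{lem:apriori}. Hence $\delta_x\le Ce^{-cr}$.
\end{proof}

\subsection{Zero bandwidth}

Let $T=0$ and $K=\lfloor r^\gamma\rfloor$, where $\gamma\le1/4$ is chosen at the end. Exponents in expressions $K^C$ do not depend on $\gamma$. Since $r\le CL$, the ratio $K/L$ is as small as we wish. Write
\[
\Phi(\zeta)=H(\zeta+y)-H(\zeta)
\]
for the cost of inserting $y$.

\subsubsection*{Ties}
Call a finite set \emph{generic} if the costs of its short pairs are linearly independent over $\mathbb Z$. The point $x$, together with finitely many points having a joint density, is almost surely generic. To see this, note that the gradient of a nontrivial integer combination of costs vanishes almost everywhere on its zero set. If the combination involves a pair $i,j$ of random points, the vanishing of the gradient in $i$ prescribes the vector
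\begin{equation}\label{eq:grad}
|i-j|^{p-2}\,\Pi_i(i-j)
\end{equation}
in terms of the points other than $j$. Here $\Pi_i$ is the projection onto $T_iX$. This confines $j$ to a ray in the chart at $i$, which is null because $d\ge2$. If the combination involves only pairs $x,j$, its gradient does not vanish. We discard the resulting null sets from now on.

We also need a quantitative version. Take a point $v$ and points $i_1,\dots,i_4$ within Euclidean distance $C_1K$ of it, such that the multisets $\{i_1,i_2\}$ and $\{i_3,i_4\}$ differ. Put
\[
g(v)=\tfrac12\big(\cc_{vi_1}+\cc_{vi_2}-\cc_{vi_3}-\cc_{vi_4}\big).
\]
For $0<\alpha<1$, call the tuple \emph{$\alpha$-degenerate} if $|\nabla g(v)|<\alpha$ or $\min_l|v-i_l|<\alpha$. The gradient is taken along $X$.

\begin{lemma}\label{lem:walls}
(a) The expected number of $\alpha$-degenerate tuples of points of $\eta$ with $v$ in a given set $E$ is at most $K^C\alpha^{1/2p}\vol E$.

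(b) For fixed $i_1,\dots,i_4$ and an interval $I$, the set of $v$ for which the tuple is not $\alpha$-degenerate and $g(v)\in I$ has volume at most $(K/\alpha)^C|I|$.
\end{lemma}

\begin{proof}
(a) The condition on distances contributes at most $K^C\alpha^d\vol E$. For the gradient, fix all points except one, $j$, whose net coefficient in $g$ is nonzero. The vector~\eqref{eq:grad}, with $i=v$, must lie in a given ball of radius $2\alpha$. Either $|v-j|\le\alpha^{1/2p}$, or this vector has length at least $c\sqrt\alpha$ and its direction is fixed up to $C\sqrt\alpha$. The possible $j$ therefore fill a volume at most $CK^d\alpha^{1/2p}$. Apply the Mecke formula.

(b) Work in the chart at $i_1$. At distance at least $\alpha/2$ from the four points, the second derivatives of $g$ are at most $(K/\alpha)^C$. So the set is covered by $(K/\alpha)^C$ cubes, on each of which some fixed directional derivative of $g$ is at least $\alpha/4$. Apply Fubini's theorem in each cube.
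\end{proof}

\subsubsection*{Holes and good configurations}
Call $o\in X$ a \emph{hole} of $\zeta$ if no point of $\zeta$ is at Euclidean distance less than $1$ from $o$, while for every unit vector $u\in T_oX$ more than $N_0$ points lie within $1/48$ of $o+u$. There is $r_1>0$ such that, at a hole, every optimal dual vector without absorption satisfies
\begin{equation}\label{eq:hole}
f_i\le\big(|i-o|-\tfrac34\big)^p\qquad\text{if }|i-o|\le r_1L.
\end{equation}
Indeed, by (G2) the direction of $i-o$ is within $1/48$ of a unit tangent vector $u$. Lemma~\ref{lem:apriori}(a) gives a point $a\ne i$ near $o+u$ with $f_a\ge-(10/48)^p$. Hence $f_i\le(|i-o|-1+2/48)^p+(10/48)^p$, and~\eqref{eq:hole} follows since $p\ge1$.

Define the depth $\ell(v)=2r-\dist(x,v)$, so that $\ell(y)<0$. No inserted point has depth in $[0,r]$. Put $\rho_K=K+\varepsilon\dist(\cdot,B(x,2r))$. Call $\xi$ \emph{$k$-good} if the following hold after deleting any set of at most $k$ of its Poisson points, both with and without $y$:
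\begin{itemize}
\item $\rho_K$ is a gauge;
\item every ball $B(v,K)$ with $2K\le\ell(v)\le r-2K$ contains a hole.
\end{itemize}
By (G2), each ball of radius $K/2$ contains $cK^d$ sites at distance at least $5$ from each other and from the boundary. Independently, each site is a hole with two points to spare with probability at least $c$. Together with~\eqref{eq:gauge}, a union bound gives
\begin{equation}\label{eq:good}
\PP(\xi\text{ is not $2$-good})\le Cr^de^{-cK}.
\end{equation}
In a $0$-good configuration, a tight pair with an endpoint in $B(x,2r)$ has length at most $C_1K$. All tight pairs are short, because $\varepsilon$ is small and $\diam X\le CL$.

\subsubsection*{The auxiliary triangle}
Let $\tri=(a_1,a_2,a_3)\in X^3$ have Euclidean diameter at most $4$. Define $\phi_1,\phi_2,\phi_3$ by $\phi_l+\phi_{l'}=\cc_{a_la_{l'}}$ for $l\ne l'$. These numbers are bounded. Let $H^\tri$ be the value of the problem with absorption prices
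\[
w_i=\min_l\,(\cc_{ia_l}-\phi_l),
\]
and let $\Phi^\tri(\zeta)=H^\tri(\zeta+y)-H^\tri(\zeta)$. We use only triangles whose depth lies between $K^2$ and $r-K^2$. A point $i$ is \emph{absorbed} if $W_{ii}>0$, in which case $f_i=w_i$.

For a $0$-good configuration, \eqref{eq:apriori} shows that absorbed points lie within $CK$ of $\tri$. In particular, no inserted point is absorbed. If $i$ and $j$ are absorbed through $a_l$ and lie in the same cone at $a_l$, then~\eqref{eq:cone} and $f_i+f_j\le\cc_{ij}$ give $\min(\cc_{ia_l},\cc_{ja_l})\le2\phi_l$. So all but at most $3N$ absorbed points lie within a bounded distance of $\tri$.

Accordingly, let $\mathcal S(\t\tri)$ be the family of finite sets within distance $CK$ of $\tri$ that have at most $3N+1$ points farther than $C$ from $\tri$. Its total Poisson weight is only polynomial in $K$:
\begin{equation}\label{eq:weight}
\sum_{k\ge0}\frac1{k!}\,\lambda^k\big\{(v_1,\dots,v_k):\{v_1,\dots,v_k\}\in\mathcal S(\tri)\big\}\le e^C(CK^d)^{3N+1}\le K^C .
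\end{equation}

\begin{lemma}\label{lem:path}
Let $\zeta$ be $0$-good and $\zeta+y+\tri$ generic. With or without absorption, the minimizers $W$ for $\zeta$ and $W'$ for $\zeta+y$ are unique, and each is a symmetrized permutation matrix. The pairs on which they differ form a connected graph containing $y$. If their absorbed sets differ, they differ in exactly one point $v_*$, and the graph is a path from $y$ to $v_*$ on which $W'-W$ is alternately $1$ and $-1$.
\end{lemma}

\begin{proof}
By Birkhoff's theorem, the extreme minimizers are symmetrized permutation matrices. Two distinct ones would give a nontrivial integer relation among the costs of short pairs. This proves uniqueness.

Extend $W$ to $\zeta+y$ by $W_{yy}=1$, and give this entry cost zero. Again by Birkhoff's theorem, a feasible matrix with $yy$-entry $1/2$ is the average of feasible matrices with $yy$-entries $1$ and $0$. So $(W+W')/2$ is optimal among such matrices.

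Let $\mathcal E$ consist of the pairs on which $W\ne W'$, together with a loop at each $i\ne y$ with $W_{ii}\ne W'_{ii}$. Their incidence vectors are linearly independent. Otherwise there is a nonzero symmetric integer matrix, supported on $\mathcal E$, with zero row sums. Small multiples of either sign can be added to $(W+W')/2$, so its cost is zero, contradicting genericity.

The restriction of $W'-W$ to a component not containing $y$ would be such a dependence. Hence $\mathcal E$ is connected and contains $y$. Suppose it has $k$ vertices, $k_2$ pairs and $k_1$ loops. Independence gives $k_2+k_1\le k$. Every vertex other than $y$ meets at least two elements of $\mathcal E$, so $2k_2+k_1\ge2k-1$. Thus $k_1\le1$. If $k_1=1$, both inequalities are equalities, and $\mathcal E$ is a path from $y$ ending in the loop. The row sums then force the alternating values $\pm1$.
\end{proof}

Consider now the problem without absorption, for any $\zeta$ such that $W=W(\zeta)$ and $W'=W(\zeta+y)$ are unique minimizers. Starting at $y$, follow an entry equal to $1$ in $W'$, then an entry equal to $1$ in $W$, and so on for as long as possible. This is a self-avoiding path, since it is a component of the union of two matchings. We call it the \emph{stem} of $\zeta$. Define
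\[
t_j=\PP\big(\text{the stem of $\xi$ is defined and ends at depth at least }jK^3\big).
\]
Let $J=\lfloor r/K^3\rfloor-3$. For $2\le j\le J$, let $\Sigma_j=\{jK^3\le\ell<(j+1)K^3\}$, and let $\Sigma_j^+$ be its $K^2$-neighborhood. Put
\[
I_j=\E\Big[\mathbf 1\{\xi\text{ is $1$-good}\}\sum_{v\in\xi\cap\Sigma_j^+}|\Phi(\xi)-\Phi(\xi-v)|\Big].
\]
The next lemma is the key step. It bounds the influence of a shell by the probability that the stem ends near it.

\begin{lemma}\label{lem:key}
For $2\le j\le J$ we have $I_j\le K^C(t_{j-1}-t_{j+2})$.
\end{lemma}

\begin{proof}
Fix a $1$-good $\xi$ and a point $v\in\xi\cap\Sigma_j^+$. We work in the chart at $v$. The cone of (G2), truncated at length $CK$, contains a ball of radius $K+2$. Hence it contains the unit ball about the coordinate of a hole $o$ of $\xi$. We choose this hole to be a hole of $\xi-v$; it is then also a hole of $\xi$, since $|o-v|\ge1$.

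\emph{Step 1: a triangle in the hole has no effect.} Choose the coordinates of the vertices of $\tri(0)$ independently and uniformly within $1/8$ of that of $o$. Then $|a_l-o|\le1/4$ and $\phi_l\le2^{-p}$. Let $f$ be an optimal dual vector without absorption for $\xi$ or $\xi-v$, with or without $y$. By~\eqref{eq:hole},
\begin{equation}\label{eq:inactive}
f_i+\phi_l\le\big(|i-o|-\tfrac14\big)^p\le\cc_{ia_l}.
\end{equation}
For $|i-o|>r_1L$, the inequality $f_i+\phi_l\le\cc_{ia_l}$ follows from~\eqref{eq:apriori}. So $f$ remains feasible with absorption, and
\[
\Phi^{\tri(0)}(\xi)=\Phi(\xi),\qquad\Phi^{\tri(0)}(\xi-v)=\Phi(\xi-v).
\]

\emph{Step 2: a triangle next to $v$ hides $v$.} Choose $\tri(1)$ independently, with independent vertices, as follows. The vertex $a_1$ is uniform in a ball of radius $cK^{-p}$ that lies in the cone within $K^{-p}/2$ of the apex. The vertices $a_2,a_3$ are uniform in a ball of fixed radius at most $1/4$ that lies in the cone and is centered at distance $2$ from the apex. Then $|a_1-v|\le K^{-p}$ and $\phi_1\ge1$.

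Let $\zeta$ be $\xi$ or $\xi+y$. Take an optimal dual vector for $H^{\tri(1)}(\zeta-v)$ and extend it by $f_v=w_v\le0$. If $|i-v|\le C_1K$, then
\[
f_i+f_v\le\cc_{ia_1}+\cc_{va_1}-2\phi_1\le\cc_{iv}+C/K-2\le\cc_{iv}.
\]
For all other $i$, the same inequality follows from~\eqref{eq:apriori}. The extension is therefore feasible, and absorbing $v$ is optimal: $H^{\tri(1)}(\zeta)=H^{\tri(1)}(\zeta-v)+w_v$. Consequently
\[
\Phi^{\tri(1)}(\xi)=\Phi^{\tri(1)}(\xi-v).
\]

\emph{Step 3: moving the triangle.} Let $\tri(t)$ interpolate linearly in coordinates between $\tri(0)$ and $\tri(1)$. It stays in the cone, has diameter at most $4$, and moves at speed at most $CK$. For each $t$, its law has density at most $K^C$ with respect to $\lambda^3$, because one of $t$ and $1-t$ is at least $1/2$. By Steps 1 and 2,
\begin{equation}\label{eq:move}
|\Phi(\xi)-\Phi(\xi-v)|\le\sum_{\zeta\in\{\xi,\,\xi-v\}}\int_0^1\Big|\frac d{dt}\Phi^{\tri(t)}(\zeta)\Big|\,dt.
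\end{equation}
Each $H^{\tri(t)}$ is a minimum of finitely many Lipschitz functions of $t$. For almost every $t$, its derivative is the sum of $dw_i/dt$ over the absorbed points. By Lemma~\ref{lem:path}, the integrand in~\eqref{eq:move} is thus almost surely at most $K^C$, and it vanishes unless the two absorbed sets differ in one point $v_*$.

\emph{Step 4: replacing the auxiliary triangle by sample points.} Suppose that the absorbed sets for $\zeta$ and $\zeta+y$ are $S$ and $S\cup\{v_*\}$, in either order. Label the vertices so that $v_*$ is absorbed through $a_1$. Consider the problems without absorption on $\zeta-S+\tri$ and $\zeta-S+\tri+y$.

In the problem where $v_*$ was absorbed, match $v_*$ to $a_1$ and $a_2$ to $a_3$. In the other problem, give each side of the triangle weight $1/2$. Keep all remaining entries. Extend each dual vector by $f_{a_l}=\phi_l$. The constraints $f_i\le w_i$ say exactly that these vectors are feasible, and every pair used is tight. So both matrices are optimal. They are unique, because the tight pairs are short and the configuration is generic. By Lemma~\ref{lem:path}, the stem of $\zeta-S+\tri$ runs from $y$ to $v_*$, continues to $a_1$, and ends there.

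\emph{Step 5: averaging.} Let $\chi(\zeta,\tri)$ be the indicator that the stem of $\zeta$ is defined and ends at a vertex of $\tri$, and that at most $K^{d+1}$ points of $\zeta$ lie within Euclidean distance $4$ of this vertex. The count holds in Step 4 because $\rho_K$ is a gauge. Average~\eqref{eq:move} over $\tri(0),\tri(1)$ and sum over $v$. A given triangle arises from at most $CK^d$ points $v$. When $\zeta=\xi-v$, we include $v$ in the deleted set, which the definition of $\mathcal S(\tri)$ permits. We obtain
\[
I_j\le K^C\int\E\sum_{\substack{S\subset\eta\cap U\\S\in\mathcal S(\tri)}}\chi(\xi-S+\tri,\tri)\ \lambda^3(d\tri),
\]
where the integral is over triangles of diameter at most $4$ with depths in $[(j-1)K^3,(j+2)K^3)$. By the Mecke formula and~\eqref{eq:weight}, the expectation is at most $K^C\,\E\chi(\xi+\tri,\tri)$. By the Mecke formula again, the integral of $\E\chi(\xi+\tri,\tri)$ is the expected number of such triangles of sample points with $\chi(\xi,\tri)=1$. There are at most $CK^{2d+2}$ of them, and there are none unless the stem ends in the stated range of depths. That event has probability $t_{j-1}-t_{j+2}$.
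\end{proof}

Conversely, a stem cannot cross a shell that has no influence.

\begin{lemma}\label{lem:cross}
For $2\le j\le J$ we have $t_{j+1}\le K^CI_j+Cr^de^{-cK}$.
\end{lemma}

\begin{proof}
Call a triple $(i,v,i')$ degenerate if the tuple $(v;i,i,i',i')$ is $K^{-A}$-degenerate. Choose the constant $A$ so that, by Lemma~\ref{lem:walls}(a), the expected number of degenerate triples in a ball of radius $2K^3$ is at most $1/e$. By the Mecke formula, this ball contains $K$ disjoint degenerate triples with probability at most $e^{-K}$. So outside an event of probability $Cr^de^{-cK}$, the configuration $\xi$ is $2$-good, and no ball of radius $K^3$ centered in $\Sigma_j$ contains $K$ disjoint degenerate triples.

Suppose that this holds and that the stem ends at depth at least $(j+1)K^3$. Its steps in $B(x,2r)$ have length at most $CK$, so it has $3K$ consecutive vertices in $\Sigma_j$. These lie in a ball of radius $K^3$. Hence some stem vertex $v\in\Sigma_j$ forms a nondegenerate triple with its partner $i$ in $W$ and its partner $i'$ in $W'$.

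Put $\zeta=\xi-v$, which is $1$-good. The optimality of these two partners gives
\[
H(\zeta+y-i')-H(\zeta+y-i)\le\cc_{vi}-\cc_{vi'}\le H(\zeta-i')-H(\zeta-i).
\]
The endpoints of this interval do not depend on $v$. Its length is
\[
\Phi(\zeta-i)-\Phi(\zeta-i')\le|\Phi(\zeta)-\Phi(\zeta-i)|+|\Phi(\zeta)-\Phi(\zeta-i')|.
\]
Integrate over $v$ using the Mecke formula and Lemma~\ref{lem:walls}(b). Both $i$ and $i'$ lie in $\Sigma_j^+$, and each has at most $CK^d$ possible companions. The expected number of such vertices $v$ is therefore at most $K^CI_j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main} for $T=0$]
Since $t_{j+2}\le t_{j+1}$, Lemmas~\ref{lem:key} and~\ref{lem:cross} give a constant $C_4$ such that
\[
t_{j+2}\le(1-K^{-C_4})\,t_{j-1}+Cr^de^{-cK}.
\]
Iterate this at least $cr/K^3$ times, and choose $\gamma=1/(C_4+4)$. Powers of $r$ are absorbed by $e^{-cK}$, so $t_{J-1}\le Ce^{-cK}$. By Lemma~\ref{lem:key}, there is $c'>0$ such that $I_J\le C\theta$, where $\theta=e^{-c'K}$.

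It remains to control the part of the disagreement graph that lies beyond the stem. Suppose that $\xi$ is $2$-good and that the row of $x$ changes. By Lemma~\ref{lem:path}, the disagreement graph joins $x$ to $y$. So the row of some $v\in\Sigma_J$ changes. This row gives weight $1/2$ to each of $i_1,i_2$ in $W'$ and to each of $i_3,i_4$ in $W$, with repetitions allowed. Once the row is fixed, the rest of each optimization does not involve the position of $v$. Hence
\[
\Phi(\xi)-\Phi(\xi-v)=g(v)+b,
\]
where $b$ is a function of $\xi-v$ and $i_1,\dots,i_4$. For $0<\alpha<1$, one of the following must occur.
\begin{itemize}
\item We have $|g(v)+b|>\sqrt\theta$. By Markov's inequality, this has probability at most $I_J/\sqrt\theta\le C\sqrt\theta$.
\item The tuple is $\alpha$-degenerate. By Lemma~\ref{lem:walls}(a), this has probability at most $Cr^dK^C\alpha^{1/2p}$.
\item The tuple is not $\alpha$-degenerate and $|g(v)+b|\le\sqrt\theta$. By the Mecke formula and Lemma~\ref{lem:walls}(b), this has probability at most $Cr^d(K/\alpha)^C\sqrt\theta$.
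\end{itemize}
Taking $\alpha$ to be a small power of $\theta$ makes all three bounds at most $Ce^{-cK}$. Together with~\eqref{eq:good}, this proves the proposition.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $U$ be any ball centered at $x$ that contains $y$; this includes $U=L\M$. For one of $r=\dist(x,y)/3$ and $r=\dist(x,y)/9$, we have $\dist(x,z)\notin[r,2r]$. Proposition~\ref{prop:main} and the moment bounds on $\delta_x$ then give (I), for $\xi\cap U$ as well as for $\xi$.

For (II), insert the points outside $B(x,r)$ in order of increasing distance from $x$. The distances are almost surely distinct. Each new point $y$ is added to the restriction of $\xi$ to $U_y=B(x,\dist(x,y))$. By the Mecke formula, the expected sum of the resulting changes is at most
\begin{equation}\label{eq:telescope}
\int_{\dist(x,y)>r}\E\,\delta_x\big(\xi\cap U_y,(\xi\cap U_y)+y\big)\,\lambda(dy)+Ce^{-cr^\gamma}\le Ce^{-cr^\gamma}.
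\end{equation}
The second term accounts for $z$. This proves (II) for $k=1$, and interpolation with the moment bounds gives every $k$. For $T=0$, the same argument applies to the indicator that the row changes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
The estimate~\eqref{eq:telescope} also holds in the flat spaces. So the total variation in $r$ of the row and of $V_x$ is almost surely finite. This gives convergence and unit row sums, and the bounds of Theorem~\ref{thm:local}(II) pass to the limit.

For symmetry, take two points $x,x'$ and a large $r$. Then $B(x,r/2)\subset B(x',r)\subset B(x,2r)$. Pass from the first ball to the second by inserting points in order of distance from $x$. The intermediate sets are convex windows, so Proposition~\ref{prop:main} shows that the row of $x$ changes by at most $Cr^de^{-cr^\gamma}$ in expectation. Thus the rows of $x$ and $x'$ are both limits of rows of the symmetric matrices on $B(x',r)$. The Mecke formula transfers this to all pairs of sample points.

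For (II), fix $r$ and translate $Lx_n$ to the origin. By (G2), the regularity of the boundary and the continuity of $q$, the sample in $B(Lx_n,r)$ can be coupled with the Poisson process in the corresponding flat ball. With probability tending to one, the two have the same number of points, and their displacements tend to zero. The row and the vector $V$ are continuous at almost every finite flat configuration, by uniqueness of the minimizer. For $T>0$ we also use that $f$ is determined by the entries of $W$ on a triangle. This gives convergence for fixed $r$. Theorem~\ref{thm:local}(II) lets $r\to\infty$ uniformly in $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
At depth $t$, the ball of radius $t$ is the same in the half-space and in the full space. The decay bounds therefore follow from Theorem~\ref{thm:local}(II) and $\E^0\nu_0=0$.

Let $\lambda_0$ be the intensity, and write $j_{\mathbf n}=j\cdot\mathbf n$ for the depth of $j$. Define $k(t,t')$ as the integral of $\E W_{xx'}(\eta+x+x')$ over the plane $x'_{\mathbf n}=t'$, where $x=t\mathbf n$. The symmetry of $W$ and invariance under tangential translations give $k(t,t')=k(t',t)$. By the Mecke formula,
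\[
\beta(t)=\lambda_0\int_0^\infty k(t,t')(t'-t)\,dt'.
\]
When we integrate over $t\le b$, the contribution of $t'\le b$ cancels. Substituting $t=b-a$ leaves
\[
\int_0^b\beta(t)\,dt=\int_0^b\E\sum_jW_{xj}\,(j-x)_{\mathbf n}\mathbf 1\{(j-x)_{\mathbf n}>a\}\,da,\qquad x=(b-a)\mathbf n .
\]
By Lemma~\ref{lem:apriori} and~\eqref{eq:gauge}, the integrand is at most $Ce^{-ca}$. As $b\to\infty$, it converges to its value in the full space. Hence $\int_0^\infty\beta=\E^0\sum_jW_{0j}\max(j_{\mathbf n},0)^2$, and isotropy gives (I).

For (II), write $\E H-ne_\infty=q\int_X(\E e_x(\eta+x)-e_\infty)\,dx$. At distance $t$ from the boundary, the integrand is at most $Ce^{-ct^\gamma}$ in absolute value. By Theorem~\ref{thm:limit} and the moment bounds, it tends to $e(t)-e_\infty$. Dominated convergence in normal coordinates gives the expansion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
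Write $\psi_x=g(x/L,V_x)$. The convergence of $\E F_n/n$ follows from the Mecke formula, Theorem~\ref{thm:limit} and the moment bounds. Also,
\[
\Var F_n=\int\E\psi_x(\eta+x)^2\,\lambda(dx)+\iint\Gamma(x,z)\,\lambda(dx)\lambda(dz),
\]
where
\[
\Gamma(x,z)=\E[\psi_x\psi_z(\eta+x+z)]-\E\psi_x(\eta+x)\,\E\psi_z(\eta+z).
\]
Restricting to the disjoint balls of radius $\dist(x,z)/3$ shows that $|\Gamma(x,z)|\le Ce^{-c\dist(x,z)^\gamma}$. The coupling in Theorem~\ref{thm:limit}, with two inserted points, shows that $\Gamma$ converges when $x/L$ is a fixed interior point and the chart coordinate of $z$ is fixed outside a null set. Dominated convergence gives the limit of $\Var F_n/n$.

To apply Lemma~\ref{lem:LPS}, partition $X$ into the cells of a unit net. For a cell $E$ and any terms $Z_x$, H\"older's inequality and the Mecke formula give
\[
\Big\|\sum_{x\in\eta\cap E}Z_x(\eta)\Big\|_4\le C\operatorname*{ess\,sup}_{x\in E}\|Z_x(\eta+x)\|_8 .
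\]
We have $D_yF_n=\psi_y(\eta+y)+\sum_xD_y\psi_x$, so Theorem~\ref{thm:local}(I) gives $\|D_yF_n\|_4\le C$. Similarly,
\[
D_yD_zF_n=D_z\psi_y(\eta+y)+D_y\psi_z(\eta+z)+\sum_xD_yD_z\psi_x .
\]
In the last sum, apply Theorem~\ref{thm:local}(I) to whichever of $y,z$ is farther from $x$. Summing over cells gives $\|D_yD_zF_n\|_4\le Ce^{-c\dist(y,z)^\gamma}$. Lemma~\ref{lem:LPS} now proves (I).

For (II), take $n$ large and choose $cn$ sites $o$ at Euclidean distance at least $5$ from each other and from the boundary. Let $B_o=\{v\in X:|v-o|\le1/4\}$.

Suppose first that $T>0$. Block diagonal matrices show that $H$ is subadditive on disjoint sets with more than $N_0$ points. A cluster of $k$ points in $B_o$ has $H\le\frac k2(1-T\log(k-1))$, which is at most $-2$ for a fixed large $k>N_0$. So the conditional means of $H(\eta)$, given that $B_o$ contains $k$ points or none, differ by at least $1$. Here the event of having at most $N_0$ points outside $B_o$ contributes $o(1)$. Both counts have probability at least $c$. The counts in different balls are independent, so
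\[
\Var H\ge\sum_o\Var\E[H\mid\#(\eta\cap B_o)]\ge cn.
\]

Suppose now that $T=0$. Call $o$ occupied if $B_o$ contains exactly three points and $o$ is a hole once they are removed. Each site is occupied with probability at least $c$. Let $\eta^\circ$ be the sample without these triangles, and condition on $\eta^\circ$ and the set of occupied sites.

With probability tending to one, every point of $\eta^\circ$ has $N_0$ other points of $\eta^\circ$ within distance $\sqrt L$. On this event, Lemma~\ref{lem:apriori}(a) bounds the dual vector of $\eta^\circ$ above by $CL^{p/2}$. Extend this vector by the numbers $\phi_l$ on every triangle. The extension is feasible: use~\eqref{eq:inactive} for points within $r_1L$ of a site, the bound $CL^{p/2}$ for farther points, and $\phi_l\le2^{-p}$ between triangles. Hence $H(\eta)$ equals $H(\eta^\circ)$ plus half the sum of the costs of all triangle sides. The triangles are conditionally independent, and each contributes variance at least $c$. Thus $\Var H\ge cn$.
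\end{proof}

\end{document}
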